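\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,xcolor,empheq,mathpazo}
\usepackage[top=2cm,bottom=2cm,left=2.2cm,right=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\definecolor{myblue}{rgb}{.8,.8,1}
\newcommand*\mybluebox[1]{\colorbox{myblue}{\hspace{1em}#1\hspace{1em}}}
\setlist[enumerate]{label=\textup{(\roman*)}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\cost}{cost}
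\DeclareMathOperator{\adj}{adj}
\newcommand{\Pro}{\operatorname{P}}
\newcommand{\R}{\operatorname{R}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Nref}{N_{\mathrm{ref}}}
\newcommand{\Niso}{N_{\mathrm{iso}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}

\begin{document}

\title{\sffamily On the size of circumcentered methods that converge in one step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Bauschke, Ouyang and Wang gave conditions under which a circumcentered method built from compositions of isometries of $\RR^n$ converges linearly, at a rate depending on the isometries. We ask how many compositions, fixed in advance, are needed to do better. Call a method exact if one step yields the best approximation for all $t$ isometries with a common fixed point and all starting points. For $t\ge2$, the least number of compositions in an exact method is of order $tn^2$, up to a factor $\log(tn)$. The same holds for reflectors when $t\ge3$, while for two reflectors the number is precisely $\lfloor3(n+1)/2\rfloor$. For reflectors we also prove a zero--one law: a method that uses all its intermediate points and is not exact in $\RR^n$ has worst-case one-step contraction factor $1$ in $\RR^{n+1}$. For $n\ge2$, this factor equals $1$ in $\RR^n$ whenever a step performs fewer than $((t-2)\lfloor n/2\rfloor+2)^2$ reflections. If the set of compositions of reflectors is closed under reversal, then the factor is also the worst-case asymptotic rate.
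\end{abstract}

\section{Introduction}

Our standing assumption is that
\begin{empheq}[box=\mybluebox]{equation*}
n\ge1\text{ and }t\ge2\text{ are integers,}\quad\text{and}\quad\I:=\{1,\ldots,t\}.
\end{empheq}
An \emph{instance} in $\RR^n$ is a family $(F_i)_{i\in\I}$ of isometries of $\RR^n$ such that
\begin{empheq}[box=\mybluebox]{equation*}
Z:=\bigcap_{i\in\I}\Fix F_i\neq\varnothing.
\end{empheq}
It is a \emph{reflector instance} if each $F_i$ is the reflector $\R_{U_i}:=2\Pro_{U_i}-\Id$ of an affine subspace $U_i$; then $Z=\bigcap_{i\in\I}U_i$. The problem is to find the best approximation $\Pro_Zx$ of a given point $x$.

Let $\cW$ be the set of finite words over the alphabet $\I$, including the empty word. For $w=i_\ell\cdots i_1\in\cW$ put $F_w:=F_{i_\ell}\cdots F_{i_1}$, the empty composition being $\Id$. The letter $\cS$ always denotes a nonempty finite subset of $\cW$. Given an instance, it induces the mapping
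\begin{empheq}[box=\mybluebox]{equation*}
CC_{\cS}\colon x\mapsto\text{the circumcenter of }\{F_wx\mid w\in\cS\},
\end{empheq}
the circumcenter of a finite set being the point of its affine hull that is equidistant from all its elements. The \emph{circumcentered method} iterates $CC_{\cS}$.

Behling, Bello-Cruz and Santos introduced this method for successive reflections \cite{BCS1,BCS2}. Bauschke, Ouyang and Wang \cite{BOW} extended it to isometries and to arbitrary finite sets of compositions. They showed that $CC_{\cS}$ is always well defined, and they proved linear convergence in $\RR^n$ for several classes of sets \cite[Theorem~4.15 and Propositions~5.10, 5.14]{BOW}; see also \cite{BOW2}. Their rate bounds depend on the instance, although adding words to $\cS$ can only improve a single step. This raises the question of how large $\cS$ must be before the dependence on the instance disappears, or before one step solves the problem.

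We call $\cS$ \emph{exact} for an instance if $CC_{\cS}=\Pro_Z$. Let $\Niso(n,t)$ be the least cardinality of a set that is exact for every instance in $\RR^n$, and define $\Nref(n,t)\le\Niso(n,t)$ in the same way with reflector instances. The worst-case contraction factor for reflectors is
\begin{empheq}[box=\mybluebox]{equation*}
\gamma_n(\cS):=\sup\frac{\norm{CC_{\cS}x-\Pro_Zx}}{\norm{x-\Pro_Zx}}\in[0,1],
\end{empheq}
where the supremum runs over all reflector instances in $\RR^n$ and all $x\notin Z$. If the words may be chosen after the instance and the point are known, then $n+1$ of them suffice to produce $\Pro_Zx$ (see Lemma~\ref{lem:orbit}). Fixing the words in advance turns out to be much more expensive. We prove the following.
\begin{itemize}
\item Theorems~\ref{thm:lower} and \ref{thm:upper} determine $\Niso(n,t)$ for $t\ge2$, and $\Nref(n,t)$ for $t\ge3$, up to a logarithmic factor. With $D:=t(n+1)^2$,
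\[
\frac{(t-2)n^2}{4}\le\Nref(n,t)\le600D\log_2D,\qquad\frac{(t-1)n^2}{4}\le\Niso(n,t)\le600D\log_2D.
\]
The lower bounds allow words of any length. The upper bound uses random words of length at most $2D+1$.
\item Theorem~\ref{thm:two} gives the precise value $\Nref(n,2)=\lfloor3(n+1)/2\rfloor$, with an explicit optimal set.
\item Theorem~\ref{thm:zeroone} shows that $\gamma_n(\cS)>0$ implies $\gamma_{n+1}(\cS)=1$, provided that $\cS$ contains all suffixes of its words. Theorem~\ref{thm:cost} shows that, for $n\ge2$, every $\cS$ requiring fewer than $((t-2)\lfloor n/2\rfloor+2)^2$ reflections per step has $\gamma_n(\cS)=1$.
\item Theorem~\ref{thm:iteration} shows that $\gamma_n(\cS)$ is the worst-case asymptotic rate when $\cS$ is closed under reversal. For such sets, the lower bounds on $\Nref(n,t)$ apply equally to finite termination and to superlinear convergence on all reflector instances.
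\end{itemize}

The earlier results on one-step convergence that we know of restrict the instance. Behling, Bello-Cruz and Santos \cite[Lemma~3]{BCS3} treat hyperplanes, under a nondegeneracy condition on the starting point. Ouyang \cite[Theorem~4.7]{Ouyang} treats isometries whose fixed point sets are hyperplanes, again for suitable starting points. For two subspaces and the three-point method started in the second one, Bello-Cruz \cite{BelloCruz} finds the sharp rate, which vanishes exactly when the nonzero principal angles coincide. Two related results concern other settings: Collard and Lindstrom \cite{CL} study finite recovery by extrapolation for the Douglas--Rachford method, and Klep and \v{S}penko \cite{KS} show that short words in \emph{generic} matrices span the matrix algebra. We are not aware of earlier work on $\Nref$ or $\Niso$.

Our lower bounds adapt an idea of Borodin, Ruzzo and Tompa \cite{BRT} for universal traversal sequences: one switches edges between two copies of a graph and chooses the switches by linear algebra over $\ZZ_2$. The upper bound follows the probabilistic approach of \cite{AKLLR,HS}, but a direct count loses a factor $n$. Indeed, a random word may detect a failure of exactness only with probability about $1/n$, and an instance has about $tn^2$ parameters. We recover this factor by showing that a failure which is detected with probability $p$ can be described by $O(ptn^2)$ nonzero parameters (Proposition~\ref{prop:sparse}).

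Section~\ref{sec:aux} reduces the problem to linear algebra. Section~\ref{sec:lower} contains the lower bounds on the number of words and settles the case of two reflectors. Exact sets of nearly optimal size are constructed in Section~\ref{sec:upper}, and rates of convergence are the subject of Section~\ref{sec:rates}.

A few conventions remain to be fixed. We write $|w|$ for the length of a word, $w^*$ for its reversal, and $\cS^*:=\{w^*\mid w\in\cS\}$. The notation $F_w$ is used for any family of maps indexed by $\I$, so that $F_{vw}=F_vF_w$. The word $w$ is a \emph{suffix} of $vw$, where either word may be empty. The set $\cS$ is \emph{suffix-closed} if it contains all suffixes of its members. The number of distinct nonempty suffixes of members of $\cS$ is denoted by $\cost(\cS)$. It is the number of isometries applied when the points $F_wx$, $w\in\cS$, are computed letter by letter and intermediate points are reused. Finally, $\ZZ_q$ denotes the integers modulo $q$.

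\section{Auxiliary results}\label{sec:aux}

\subsection{Linear models}

\begin{fact}\label{fact:cc}{\rm\cite[Theorem~3.3]{BOW}}
Let $T_1,\ldots,T_m$ be isometries of $\RR^n$ with a common fixed point $z$, and let $x\in\RR^n$. Then the circumcenter of $\{T_1x,\ldots,T_mx\}$ exists and is the projection of $z$ onto $\aff\{T_1x,\ldots,T_mx\}$.
\end{fact}

\begin{definition}
A \emph{model} is a finite-dimensional Euclidean space $V$ together with orthogonal linear maps $(A_i)_{i\in\I}$ of $V$ whose only common fixed vector is $0$. It is \emph{involutive} if $A_i^2=\Id$ for all $i$. For $u\in V$, we denote by $C_{\cS}u$ the point of least norm in $\aff\{A_wu\mid w\in\cS\}$.
\end{definition}

By the projection theorem, $\norm{C_{\cS}u}\le\norm{u}$ and
\begin{equation}\label{eq:const}
(\forall w\in\cS)\quad\innp{C_{\cS}u,A_wu}=\norm{C_{\cS}u}^2.
\end{equation}

\begin{lemma}\label{lem:model}
\begin{enumerate}
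\item Given an instance in $\RR^n$ and $z\in Z$, there is a model on $V:=(Z-z)^\perp$, involutive for a reflector instance, such that
\[
(\forall u\in V)\quad\Pro_Z(z+u)=z\quad\text{and}\quad CC_{\cS}(z+u)=z+C_{\cS}u.
\]
\item Every model of dimension at most $n$ arises in this way, and every involutive one arises from a reflector instance.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): The maps $u\mapsto F_i(z+u)-z$ are isometries fixing $0$, so they are linear and orthogonal. They are involutions if the $F_i$ are reflectors. Their common fixed space is $Z-z$, and hence they leave $V$ invariant. Let $A_i$ be their restrictions to $V$ and apply Fact~\ref{fact:cc}.

(ii): Embed $V$ isometrically in $\RR^n$ and extend each $A_i$ by the identity on $V^\perp$. An orthogonal involution is the reflector of its fixed space.
\end{proof}

Thus $\cS$ is exact for all instances in $\RR^n$ if and only if $C_{\cS}=0$ in all models of dimension at most $n$. Likewise, $\gamma_n(\cS)$ is the supremum of $\norm{C_{\cS}u}/\norm{u}$ over all involutive models of dimension at most $n$ and all $u\ne0$. Note also that every finite superset of an exact set is exact.

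\begin{lemma}\label{lem:orbit}
In every model and for every $u\in V$, we have $0\in\aff\{A_wu\mid w\in\cW\}$.
\end{lemma}

\begin{proof}
Each $A_i$ maps this affine hull into itself, hence onto itself by a dimension count. Its unique point of least norm is therefore fixed by every $A_i$, and so equals $0$.
\end{proof}

\subsection{Permutation models}\label{sec:perm}

Let $(\tau_i)_{i\in\I}$ be permutations of a set $Q$ with $q\ge2$ elements. Suppose that they are \emph{transitive}, meaning that the group they generate has a single orbit. Let $(e_a)_{a\in Q}$ be the standard basis of $\RR^Q$, and let $V$ be the subspace of vectors with coordinate sum $0$. Permuting coordinates by $e_a\mapsto e_{\tau_ia}$ defines a model on $V$ of dimension $q-1$. It is involutive if every $\tau_i^2$ is the identity. The vectors $u_a:=e_a-\frac1q\sum_{b\in Q}e_b\in V$ satisfy
\begin{equation}\label{eq:perm}
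A_wu_a=u_{\tau_wa},\qquad\norm{u_a}^2=\frac{q-1}{q},\qquad\innp{u_a,u_b}=-\frac1q\quad(a\neq b).
\end{equation}

\begin{lemma}\label{lem:miss}
If $a\in Q$ and $\{\tau_wa\mid w\in\cS\}\neq Q$, then $\norm{C_{\cS}u_a}\ge\norm{u_a}/(q-1)$.
\end{lemma}

\begin{proof}
Let $b$ be a point that is missed. By \eqref{eq:perm}, $\innp{u_b,A_wu_a}=-1/q$ for all $w\in\cS$. Hence $\innp{u_b,C_{\cS}u_a}=-1/q$, and $\norm{C_{\cS}u_a}\ge1/(q\norm{u_b})=\norm{u_a}/(q-1)$.
\end{proof}

\subsection{Zero patterns}

The \emph{zero pattern} of a finite sequence of numbers is the set of positions at which it vanishes.

\begin{fact}\label{fact:RBG}{\rm\cite{RBG}}
Let $P_1,\ldots,P_M$ be real polynomials of degree at most $\Delta$ in $s$ variables. As $\xi$ ranges over $\RR^s$, the sequences $(P_1(\xi),\ldots,P_M(\xi))$ have at most $\binom{M\Delta+s}{s}\le(M\Delta+1)^s$ distinct zero patterns.
\end{fact}

\section{Lower bounds on the number of words}\label{sec:lower}

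\subsection{Two-sheeted covers}\label{sec:covers}

Let $k\ge1$ and $K:=\{1,\ldots,k\}$. We use two choices of permutations $(\sigma_i)_{i\in\I}$ of $K$ and of a set $E\subseteq K\times\I$.
\begin{itemize}
\item[(A)] For $1\le v<k$, the points $v$ and $v+1$ are exchanged by $\sigma_1$ if $v$ is odd, and by $\sigma_2$ if $v$ is even. No $\sigma_i$ makes any other move. Set $E:=\{(v,i)\mid\sigma_iv=v\}$, so that $\card E=tk-2(k-1)=(t-2)k+2$.
\item[(B)] $\sigma_1$ is the cycle $1\mapsto2\mapsto\cdots\mapsto k\mapsto1$, and the other $\sigma_i$ are the identity. Set $E:=\{(k,1)\}\cup(K\times\{2,\ldots,t\})$, so that $\card E=(t-1)k+1$.
\end{itemize}
Given $\varphi\in\ZZ_2^E$, extended by zero to $K\times\I$, define permutations of $Q:=K\times\ZZ_2$ by
\begin{equation}\label{eq:cover}
\tau_i(v,\eta):=\big(\sigma_iv,\ \eta+\varphi(v,i)\big).
\end{equation}

\begin{lemma}\label{lem:cover}
For either choice, the following hold.
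\begin{enumerate}
\item For each $w\in\cW$ there is a linear form $\ell_w$ on $\ZZ_2^E$ such that $\tau_w(1,0)=(\sigma_w1,\ell_w(\varphi))$ for all $\varphi$.
\item If $\varphi\ne0$, then $(\tau_i)_{i\in\I}$ is transitive.
\item For choice {\rm(A)}, every $\tau_i^2$ is the identity.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): This follows from \eqref{eq:cover} by induction on $|w|$.

(ii): For each $v<k$ there is $(v,i)\notin E$ with $\sigma_iv=v+1$. So each sheet $K\times\{\eta\}$ lies in one orbit. A pair with $\varphi(v,i)=1$ joins the two sheets.

(iii): If $\sigma_iv\ne v$, then $\varphi(v,i)=\varphi(\sigma_iv,i)=0$. If $\sigma_iv=v$, then $\varphi(v,i)$ is added twice.
\end{proof}

\begin{theorem}\label{thm:lower}
Set $k:=\lceil n/2\rceil$.
\begin{enumerate}
\item If $\card\cS<k((t-2)k+3)$, then $\gamma_n(\cS)\ge1/n$. In particular, $\Nref(n,t)\ge k((t-2)k+3)$.
\item $\Niso(n,t)\ge k((t-1)k+2)$.
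\end{enumerate}
\end{theorem}

\begin{proof}
Use (A) for (i) and (B) for (ii). In both cases the stated bound is $k(\card E+1)$. Suppose that $\card\cS$ is smaller. Then, for some $v\in K$, the set $\cS_v:=\{w\in\cS\mid\sigma_w1=v\}$ has at most $\card E$ elements.

Requiring $\ell_w(\varphi)$ to take the same value for all $w\in\cS_v$ amounts to at most $\card E-1$ homogeneous linear equations in $\card E$ unknowns. Choose a solution $\varphi\ne0$. Then one of the points $(v,0)$, $(v,1)$ is not of the form $\tau_w(1,0)$ with $w\in\cS$.

By Lemma~\ref{lem:cover}, the permutations \eqref{eq:cover} define a model of dimension $2k-1\le n$, which is involutive in case (A). Lemma~\ref{lem:miss} provides $u\ne0$ with $\norm{C_{\cS}u}\ge\norm{u}/(2k-1)\ge\norm{u}/n$. Now apply Lemma~\ref{lem:model}.
\end{proof}

\subsection{Two reflectors}

For $t=2$ the bound in Theorem~\ref{thm:lower}(i) is attained in odd dimensions and is off by one in even dimensions.

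\begin{theorem}\label{thm:two}
Set $k:=\lceil n/2\rceil$. Then $\Nref(n,2)=n+1+k=\lfloor3(n+1)/2\rfloor$. An optimal set $\cS$ consists of the words that represent
\[
(\R_{U_2}\R_{U_1})^j\quad(0\le j\le n)\qquad\text{and}\qquad\R_{U_1}(\R_{U_2}\R_{U_1})^j\quad(0\le j<k).
\]
\end{theorem}

\begin{proof}
\emph{The displayed set is exact.} Take an involutive model with $\dim V\le n$, and let $u\in V$. Put $T:=A_2A_1$, $y:=C_{\cS}u$ and $c:=\norm{y}^2$, and suppose that $c>0$. By \eqref{eq:const},
\begin{equation}\label{eq:two}
\innp{y,T^ju}=c\quad(0\le j\le n),\qquad\innp{y,A_1T^ju}=c\quad(0\le j<k).
\end{equation}
Let $M:=\spn\{T^j(T-\Id)u\mid0\le j<n\}$. Then $y\perp M$ by \eqref{eq:two}, and $TM=M$ by the Cayley--Hamilton theorem. Since $M\subseteq(\Fix T)^\perp$, the map $T-\Id$ is a bijection of $M$. We can therefore write $u=u_0+u_1$ with $u_0\in\Fix T$ and $u_1\in M$. Then $\innp{y,u_0}=c$, so $u_0\ne0$.

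From $A_1TA_1=T^{-1}$ we see that $A_1$ preserves $\Fix T$ and $(\Fix T)^\perp$, and that $A_1M$ is $T$-invariant. Moreover, $A_1=A_2$ on $\Fix T$. Hence $u_0+A_1u_0$ is fixed by both $A_1$ and $A_2$, which gives $A_1u_0=-u_0$. Now \eqref{eq:two} yields
\begin{equation}\label{eq:twoc}
\innp{y,A_1T^ju_1}=2c\quad(0\le j<k).
\end{equation}

The subspace $M_0:=M\cap A_1M$ is invariant under $T$ and $A_1$, and is orthogonal to $y$. As $M+A_1M$ is orthogonal to $u_0$, it has dimension at most $n-1$. So
\[
\dim(M/M_0)=\dim(M+A_1M)-\dim M\le\min\{\dim M,\ n-1-\dim M\}\le\lfloor(n-1)/2\rfloor=k-1.
\]
Let $\chi$ be the characteristic polynomial of $T$ on $M/M_0$, with $\chi=1$ if this space is trivial. Then $\deg\chi\le k-1$ and $\chi(T)u_1\in M_0$. Also $\chi(1)\ne0$, because $T-\Id$ is surjective on $M/M_0$. By \eqref{eq:twoc},
\[
0=\innp{y,A_1\chi(T)u_1}=2c\,\chi(1),
\]
a contradiction. Hence $C_{\cS}u=0$.

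\emph{No smaller set is exact.} For odd $n$ we have $n+1+k=3k$, and Theorem~\ref{thm:lower}(i) applies. Let $n=2k$, and let $\cS$ be any set that is exact for all reflector instances in $\RR^n$. By Lemma~\ref{lem:miss}, $\{\tau_wa\mid w\in\cS\}=Q$ for every transitive pair of involutions of a set $Q$ with $2\le\card Q\le n+1$, and for every $a\in Q$.

First take $Q=\ZZ_{2k}$, $\tau_1v=1-v$ and $\tau_2v=-1-v$. This pair is transitive, and both maps change the parity of $v$. So $\cS$ contains at least $k$ words of even length and at least $k$ words of odd length.

Next take $Q=\ZZ_{2k+1}$, $\tau_1v=-v$ and $\tau_2v=1-v$. This pair is transitive too, and $\tau_wv=(-1)^{|w|}v+a_w$ with $a_w\in Q$. Suppose that $\cS$ has at most $2k$ words of each parity. Then some $\alpha\in Q$ differs from $a_w$ for all $w\in\cS$ of even length, and some $\beta\in Q$ differs from $a_w$ for all $w\in\cS$ of odd length. As $2k+1$ is odd, there is $v\in Q$ with $v+\alpha=-v+\beta$. This common value is not of the form $\tau_wv$ with $w\in\cS$, which is impossible. Hence one parity occurs at least $2k+1$ times, and $\card\cS\ge3k+1=n+1+k$.
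\end{proof}

\section{Exact sets of nearly optimal size}\label{sec:upper}

For an integer $L\ge1$, let $\nu_L$ be the distribution of a random word whose length is uniform on $\{0,\ldots,L-1\}$ and whose letters are independent and uniform on $\I$. Thus $\nu_L\{w\}=t^{-|w|}/L$ for $|w|<L$, and $\nu_L$ is invariant under reversal. In this section the matrices $A_i$ need only be invertible.

\subsection{Random words}

The proof of the first lemma is a linear-algebraic version of the concavity argument that Lov\'asz and Simonovits \cite{LS} used for random walks.

\begin{lemma}\label{lem:escape}
Let $r\ge1$, let $(A_i)_{i\in\I}$ be invertible $r\times r$ matrices, and let $x\in\RR^r$ be such that the vectors $A_wx$, $w\in\cW$, span $\RR^r$. Let $L>tr^2$. Then every linear subspace $Y\subseteq\RR^r$ of codimension $q$ satisfies
\[
\nu_L\{w\mid A_wx\notin Y\}\ge\frac{q}{2r}.
\]
\end{lemma}

\begin{proof}
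We may assume that $q\ge1$. For a linear subspace $X$, put
\[
a(X):=\EE\,\dim\big((A_wX+Y)/Y\big),\quad\text{where }w\sim\nu_L.
\]
The probability to be estimated is $a(\RR x)$. We have $a(\{0\})=0$ and $a(\RR^r)=q$. A linear map sends $X+X'$ onto the sum of the images, and $X\cap X'$ into their intersection. Therefore
\begin{equation}\label{eq:submod}
a(X+X')+a(X\cap X')\le a(X)+a(X').
\end{equation}
Appending a uniform letter on the right of $w$ makes its length uniform on $\{1,\ldots,L\}$. Since the dimensions being averaged lie in $[0,q]$, we get
\begin{equation}\label{eq:harm}
\frac1t\sum_{i\in\I}a(A_iX)\le a(X)+\frac qL.
\end{equation}

Set $h(j):=qj(r+j)/(2r^2)$ and $\Phi(X):=a(X)-h(\dim X)$. The function $\Phi$ takes finitely many values and vanishes at both $\{0\}$ and $\RR^r$. So it has a minimizer $X\neq\RR^r$. Put $j:=\dim X$ and $b_i:=\dim(X+A_iX)-j$. As $A_i$ is invertible, $\dim(X\cap A_iX)=j-b_i$. Minimality, \eqref{eq:submod} and the identity $h(j+b)+h(j-b)=2h(j)+qb^2/r^2$ give
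\[
2\Phi(X)\le\Phi(X+A_iX)+\Phi(X\cap A_iX)\le a(X)+a(A_iX)-2h(j)-\frac{qb_i^2}{r^2}.
\]
In other words, $qb_i^2/r^2\le a(A_iX)-a(X)$. Summing over $i$ and using \eqref{eq:harm}, we obtain $\sum_ib_i^2\le tr^2/L<1$. So all $b_i$ vanish, and $X$ is invariant under every $A_i$. Because $X\neq\RR^r$, it follows that $x\notin X$. Using \eqref{eq:submod} and minimality once more,
\[
a(\RR x)\ge a(X+\RR x)-a(X)\ge h(j+1)-h(j)\ge\frac{q}{2r}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:basis}
Under the assumptions of Lemma~\ref{lem:escape}, let $\kappa\colon\cW\to[0,\infty[\,$. Then there are words $g_1,\ldots,g_r$ such that $A_{g_1}x,\ldots,A_{g_r}x$ is a basis of $\RR^r$ and
\[
\sum_{j=1}^r\kappa(g_j)\le2r\,\EE\,\kappa(w),\quad\text{where }w\sim\nu_L.
\]
\end{lemma}

\begin{proof}
For $j=1,\ldots,r$, let $g_j$ minimize $\kappa$ over the set $G_j$ of words $w$ with $|w|<L$ and $A_wx\notin\spn\{A_{g_i}x\mid i<j\}$. By Lemma~\ref{lem:escape}, $\nu_L(G_j)\ge(r-j+1)/(2r)>0$. The sets $G_j$ decrease, so the numbers $\kappa_j:=\kappa(g_j)$ are nondecreasing. With $\kappa_0:=0$,
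\[
\EE\,\kappa(w)=\int_0^\infty\nu_L\{\kappa>\xi\}\,d\xi\ge\sum_{j=1}^r(\kappa_j-\kappa_{j-1})\frac{r-j+1}{2r}=\frac1{2r}\sum_{j=1}^r\kappa_j.\qedhere
\]
\end{proof}

\subsection{Sparse descriptions}

For the remainder of Section~\ref{sec:upper} we set
\begin{empheq}[box=\mybluebox]{equation*}
d:=n+1,\qquad D:=td^2,\qquad L:=D+1,\qquad\mu:=\nu_{2L}.
\end{empheq}
Let $\cF$ be the set of functions $f\colon\cW\to\RR$, not identically zero, of the form
\begin{equation}\label{eq:coef}
f(w)=\innp{y,A_wx},
\end{equation}
where $x,y\in\RR^r$, the $A_i$ are invertible $r\times r$ matrices, and $1\le r\le d$. Put $p(f):=\mu\{w\mid f(w)\ne0\}$.

\begin{definition}
A \emph{description} of $f\in\cF$ consists of an integer $1\le r\le d$, vectors $\alpha,\beta\in\RR^r$ and $r\times r$ matrices $H_0,H_1,\ldots,H_t$, with $H_0$ invertible, such that for every word
\begin{equation}\label{eq:descr}
f(i_\ell\cdots i_1)=\beta^{\mathsf T}(H_0^{-1}H_{i_\ell})\cdots(H_0^{-1}H_{i_1})H_0^{-1}\alpha.
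\end{equation}
Its \emph{size} is the total number of nonzero entries of $\alpha,\beta,H_0,\ldots,H_t$.
\end{definition}

Descriptions can be read off from the values of $f$ by the classical Hankel construction for weighted automata \cite{CP,Fliess}. The point of the next result is that, for suitably chosen rows and columns, few of these values are nonzero.

\begin{proposition}\label{prop:sparse}
Every $f\in\cF$ has a description of size at most $20D\,p(f)$.
\end{proposition}

\begin{proof}
Choose a representation \eqref{eq:coef} with $r$ minimal. Then the vectors $A_wx$ span $\RR^r$, for otherwise we could restrict the $A_i$ to their span and project $y$ onto it. By transposition, the vectors $A_w^{\mathsf T}y$ span $\RR^r$ as well. Write $p:=p(f)$. Lemma~\ref{lem:escape}, applied with $2L$ in place of $L$ and with $Y=\{y\}^\perp$, gives
\begin{equation}\label{eq:pmin}
p\ge\frac1{2r}.
\end{equation}

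For words $h,g$, let $c(h,g)$ be the number of nonzero values among the $t+1$ numbers $f(hg)$ and $f(hig)$, $i\in\I$. Let $h,g\sim\nu_L$ and a uniform letter $i$ be independent. The words $hg$ and $hig$ have length less than $2L$, and a given word $v$ has at most $L$ factorizations of each type with $|h|,|g|<L$. So each of $hg$ and $hig$ equals $v$ with probability at most $t^{-|v|}/L=2\mu\{v\}$ when $|v|<2L$. Consequently,
\[
\EE\,c(h,g)\le2(t+1)p.
\]

Apply Lemma~\ref{lem:basis} with $\kappa(g):=\EE_h\,c(h,g)$. This yields words $g_1,\ldots,g_r$ such that the vectors $A_{g_b}x$ form a basis and $\EE_h\sum_bc(h,g_b)\le4(t+1)rp$. Since $A_h^{\mathsf T}=(A^{\mathsf T})_{h^*}$ and $\nu_L$ is invariant under reversal, Lemma~\ref{lem:basis} also applies to the vectors $A_h^{\mathsf T}y$, with the function $h\mapsto\sum_bc(h,g_b)$. We obtain words $h_1,\ldots,h_r$ such that the vectors $A_{h_a}^{\mathsf T}y$ form a basis and
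\begin{equation}\label{eq:count}
\sum_{a,b=1}^rc(h_a,g_b)\le8(t+1)r^2p.
\end{equation}

Let $X$ be the matrix with columns $A_{g_b}x$, and let $X'$ be the matrix with rows $y^{\mathsf T}A_{h_a}$. Both are invertible. Set
\[
H_0:=X'X,\qquad H_i:=X'A_iX\quad(i\in\I),\qquad\alpha:=X'x,\qquad\beta:=X^{\mathsf T}y.
\]
Then $H_0^{-1}H_i=X^{-1}A_iX$ and $H_0^{-1}\alpha=X^{-1}x$, so \eqref{eq:descr} holds. The entries of $H_0$ are the numbers $f(h_ag_b)$, and those of $H_i$ are the numbers $f(h_aig_b)$. By \eqref{eq:count} and \eqref{eq:pmin}, the size of this description is at most
\[
8(t+1)r^2p+2r\le(8t+12)r^2p\le20Dp.\qedhere
\]
\end{proof}

\subsection{The upper bound}

We combine Proposition~\ref{prop:sparse} with the double sampling argument of \cite{VC,HW}, applied separately to each size.

\begin{theorem}\label{thm:upper}
Set $\lambda:=\lceil14\log_2D\rceil$ and $m:=40D\lambda$. Let $w_1,\ldots,w_m$ be independent words with distribution $\mu$, and put $\cS:=\{w_1,\ldots,w_m\}$. With probability at least $1-D^{-2}$, both of the following hold.
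\begin{enumerate}
\item No function in $\cF$ vanishes on all of $\cS$.
\item $\cS$ is exact for every instance in $\RR^n$.
\end{enumerate}
In particular, $\Niso(n,t)\le600D\log_2D$, and this bound is achieved with words of length at most $2D+1$.
\end{theorem}

\begin{proof}
We first show that (i) implies (ii). Take a model of dimension at most $n$, let $u\in V$, and put $y:=C_{\cS}u$. The function
\[
f(w):=\innp{y,A_wu}-\norm{y}^2
\]
has the form \eqref{eq:coef} on $V\oplus\RR$, with the maps $A_i\oplus1$ and the vectors $(u,1)$ and $(y,-\norm{y}^2)$. It vanishes on $\cS$ by \eqref{eq:const}, and hence on all of $\cW$ by (i). So $\innp{y,\cdot}$ equals $\norm{y}^2$ on $\aff\{A_wu\mid w\in\cW\}$. This set contains $0$ by Lemma~\ref{lem:orbit}, and therefore $y=0$.

It remains to estimate the probability that (i) fails. For $s\ge1$, let $\cF_s$ be the set of $f\in\cF$ that have a description of size $s$ and satisfy $p(f)\ge s/(20D)$. By Proposition~\ref{prop:sparse}, $\cF=\bigcup_{s\ge1}\cF_s$.

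\emph{Step 1: counting zero patterns.} Fix a sequence of $2m$ words of length less than $2L$. A description has at most $(t+1)d^2+2d\le3D$ entries. So there are at most $d(3D)^s$ ways to choose $r$ and the positions of $s$ nonzero entries. Fix such a choice. By \eqref{eq:descr}, $f(i_\ell\cdots i_1)$ vanishes exactly when
\[
\beta^{\mathsf T}\adj(H_0)H_{i_\ell}\cdots\adj(H_0)H_{i_1}\adj(H_0)\alpha
\]
does, where $\adj$ denotes the adjugate. This is a polynomial in the $s$ chosen entries, of degree at most
\[
(\ell+1)(r-1)+\ell+2\le2Ld+1=:\Delta.
\]
By Fact~\ref{fact:RBG}, the functions in $\cF_s$ have at most $B^s$ zero patterns on our sequence, where $B:=3Dd(2m\Delta+1)$.

As $D\ge8$ and $d\ge2$, we have $\lambda\le15\log_2D\le8D$, hence $m\le320D^2$, and also $\Delta\le3Dd-1$. Therefore $B\le18mD^2d^2\le5760D^5$, and
\begin{equation}\label{eq:theta}
\theta:=B2^{-\lambda}\le5760D^{-9}\le\tfrac14D^{-2}.
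\end{equation}

\emph{Step 2: double sampling.} Let $w_1',\ldots,w_m'$ be a second independent sample from $\mu$. Let $\mathcal E_s$ be the event that some $f\in\cF_s$ vanishes at $w_1,\ldots,w_m$. Let $\mathcal E_s'$ be the event that some $f\in\cF_s$ vanishes at $w_1,\ldots,w_m$ and is nonzero at $w_j'$ for at least $s\lambda$ indices $j$.

For a fixed $f\in\cF_s$, the number of indices with $f(w_j')\neq0$ is binomial, with mean $mp(f)\ge2s\lambda\ge8$. By Chebyshev's inequality, it is at least $s\lambda$ with probability at least $1/2$. Conditioning on the first sample gives $\mathbb P(\mathcal E_s)\le2\,\mathbb P(\mathcal E_s')$.

Now exchange $w_j$ and $w_j'$ with probability $1/2$, independently for each $j$. This does not change the distribution of the two samples. Condition on the $2m$ words before the exchanges, and fix a zero pattern on them. This pattern can witness $\mathcal E_s'$ only if at least $s\lambda$ pairs contain exactly one nonzero position, and if each of those positions ends up in the second sample. The probability of this is at most $2^{-s\lambda}$. By Step~1, $\mathbb P(\mathcal E_s')\le B^s2^{-s\lambda}=\theta^s$.

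By \eqref{eq:theta}, (i) fails with probability at most $2\sum_{s\ge1}\theta^s\le4\theta\le D^{-2}$. Finally, $m\le600D\log_2D$, and all the words have length at most $2L-1=2D+1$.
\end{proof}

\section{Rates of convergence}\label{sec:rates}

All instances in this section are reflector instances. We show that, in many cases, a method which is not exact does not even admit a bound below $1$ on its contraction factor.

\subsection{A zero--one law}

The idea is to add one dimension and to modify one reflector in a way that is invisible at all the points where it is evaluated.

\begin{lemma}\label{lem:amplify}
Consider an involutive model with $\dim V\le n-1$. Let $i\in\I$, $u,b\in V$ and $c\ne0$. Assume that $A_ib=b$, and that $\innp{b,A_wu}=c$ whenever $iw$ is a suffix of a member of $\cS$. Then $\gamma_n(\cS)=1$.
\end{lemma}

\begin{proof}
Let $\delta>0$. In $V\oplus\RR$, put $g:=(b,-\delta c)\neq0$, and let $R$ be the reflector of the hyperplane $\{g\}^\perp$. Define
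\[
A_i':=(A_i\oplus1)R,\qquad A_j':=A_j\oplus1\quad(j\ne i).
\]
Since $A_i\oplus1$ fixes $g$, the map $A_i'$ sends $g$ to $-g$ and agrees with $A_i\oplus1$ on the invariant subspace $\{g\}^\perp$. So $A_i'$ is an orthogonal involution, with fixed space $\Fix(A_i\oplus1)\cap\{g\}^\perp$. A common fixed vector of all the $A_j'$ thus lies in $\{0\}\oplus\RR$ and is orthogonal to $g$, which forces it to be $0$. Hence $(A_j')_{j\in\I}$ is an involutive model of dimension at most $n$.

Put $u':=(\delta u,1)$. We claim that $A_w'u'=(\delta A_wu,1)$ for every suffix $w$ of a member of $\cS$. This follows by induction on $|w|$: whenever the next letter is $i$, we have $\innp{g,(\delta A_wu,1)}=\delta c-\delta c=0$, so $R$ leaves the current point unchanged.

In the new model, $C_{\cS}u'$ therefore has last coordinate $1$. Hence $\gamma_n(\cS)\ge(1+\delta^2\norm{u}^2)^{-1/2}$. Let $\delta\downarrow0$.
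\end{proof}

\begin{theorem}\label{thm:zeroone}
Assume that $\cS$ is suffix-closed. If $\gamma_n(\cS)>0$, then $\gamma_{n+1}(\cS)=1$. Consequently, $\gamma_n(\cS)\in\{0,1\}$ for all dimensions $n$ with at most one exception.
\end{theorem}

\begin{proof}
Choose an involutive model of dimension at most $n$ and a vector $u$ with $y:=C_{\cS}u\ne0$. Put $b:=y+A_1y$, so that $A_1b=b$. If $1w$ is a suffix of a member of $\cS$, then both $1w$ and $w$ belong to $\cS$. By \eqref{eq:const},
\[
\innp{b,A_wu}=\innp{y,A_wu}+\innp{y,A_{1w}u}=2\norm{y}^2.
\]
Apply Lemma~\ref{lem:amplify} with $n+1$ in place of $n$. The last assertion follows because $\gamma_n(\cS)$ is nondecreasing in $n$.
\end{proof}

The set of successive reflections in \cite{BCS2} is suffix-closed, as are the four sets compared numerically in \cite[Section~6]{BOW}. The next result holds for arbitrary sets.

\begin{theorem}\label{thm:cost}
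Assume that $n\ge2$ and $\cost(\cS)<\big((t-2)\lfloor n/2\rfloor+2\big)^2$. Then $\gamma_n(\cS)=1$.
\end{theorem}

\begin{proof}
Use choice (A) of Section~\ref{sec:covers} with $k:=\lfloor n/2\rfloor$. Then $\card E\ge2$ and $\cost(\cS)<(\card E)^2$. Assign to each nonempty suffix $iw$ of a member of $\cS$ the pair $(\sigma_w1,i)$. Some pair $(v,i)\in E$ is assigned to at most $\card E-1$ suffixes.

Require that $\varphi(v,i)=0$, and that $\ell_w(\varphi)$ takes the same value for all these suffixes $iw$. These are at most $\card E-1$ homogeneous linear equations, so they have a solution $\varphi\ne0$. For a suitable $\eta\in\ZZ_2$, the point $a:=(v,\eta)$ then satisfies $\tau_ia=a$, and $\tau_w(1,0)\ne a$ whenever $iw$ is a suffix of a member of $\cS$.

By Lemma~\ref{lem:cover}, the associated permutation model is involutive, of dimension $2k-1\le n-1$. In view of \eqref{eq:perm}, Lemma~\ref{lem:amplify} applies with $u:=u_{(1,0)}$, $b:=u_a$ and $c:=-1/(2k)$.
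\end{proof}

\subsection{Sets closed under reversal}

When $\cS=\cS^*$, bounds on one step carry over to the whole iteration. Examples are the sets $\cS_1$ and $\cS_4$ of \cite[Section~6]{BOW}. The monotonicity below is an analogue of the one known for restarted GMRES on normal matrices \cite{VL}.

\begin{theorem}\label{thm:iteration}
Assume that $\cS=\cS^*$. Given a reflector instance in $\RR^n$ and a point $x$, put $\varepsilon_j:=\norm{CC_{\cS}^jx-\Pro_Zx}$ for $j\ge0$. Then the following hold.
\begin{enumerate}
\item Either $\varepsilon_j=0$ for all $j\ge1$, or all $\varepsilon_j$ are positive and the ratios $\varepsilon_{j+1}/\varepsilon_j$ are nondecreasing.
\item The limit $\lim_{j\to\infty}\varepsilon_j^{1/j}$ exists. Its supremum over all reflector instances in $\RR^n$ and all $x$ equals $\gamma_n(\cS)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): By Lemma~\ref{lem:model}, $\varepsilon_j=\norm{u_j}$, where $u_0:=x-\Pro_Zx$ and $u_{j+1}:=C_{\cS}u_j$ in an involutive model. There $A_{w^*}$ is the adjoint of $A_w$. Since $\cS=\cS^*$, we can write $u_{j+2}=\sum_{w\in\cS}\lambda_wA_{w^*}u_{j+1}$ with $\sum_{w\in\cS}\lambda_w=1$. By \eqref{eq:const},
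\[
\innp{u_{j+2},u_j}=\sum_{w\in\cS}\lambda_w\innp{u_{j+1},A_wu_j}=\norm{u_{j+1}}^2.
\]
Hence $\varepsilon_{j+1}^2\le\varepsilon_j\varepsilon_{j+2}$. Together with $\varepsilon_{j+1}\le\varepsilon_j$, this proves (i).

(ii): In the first case of (i), the limit is $0$. In the second case it equals $\lim_j\varepsilon_{j+1}/\varepsilon_j$, which lies between $\varepsilon_1/\varepsilon_0$ and $\gamma_n(\cS)$. Now take the supremum.
\end{proof}

We say that the convergence is \emph{superlinear} if $\varepsilon_j^{1/j}\to0$. This includes finite termination.

\begin{corollary}\label{cor:iteration}
\begin{enumerate}
\item The least cardinality of a set $\cS=\cS^*$ whose method converges superlinearly, for all reflector instances in $\RR^n$ and all starting points, lies between $\Nref(n,t)$ and $2\Nref(n,t)$.
\item Assume that $\cS=\cS^*$ satisfies the hypothesis of Theorem~\ref{thm:cost}, and let $\rho\in\,]0,1[\,$. Then there are a reflector instance in $\RR^n$ and a point $x\notin Z$ such that $\varepsilon_j\ge\rho^j\varepsilon_0$ for all $j\ge0$.
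\end{enumerate}
\end{corollary}

\begin{proof}
(i): By Theorem~\ref{thm:iteration}(ii), such a set has $\gamma_n(\cS)=0$ and so is exact. Conversely, if $\cS$ is exact, then so is $\cS\cup\cS^*$.

(ii): Theorem~\ref{thm:cost} provides an instance and a point with $\varepsilon_1\ge\rho\varepsilon_0>0$. Apply Theorem~\ref{thm:iteration}(i).
\end{proof}

\section{Concluding remarks}

The linear convergence results of \cite{BOW} in $\RR^n$ can be improved to one-step convergence on all instances by a fixed set of words. The number of words needed is linear in $n$ for two reflectors. For three reflectors, or for two general isometries, it is quadratic in $n$ up to a logarithmic factor. The sets in Theorem~\ref{thm:upper} serve to locate this threshold; we do not propose them as a substitute for direct linear algebra.

Three questions remain open. First, can the logarithm in Theorem~\ref{thm:upper} be removed? Second, our bounds are nearly tight for the number of words, but not for the number of reflections. For $t\ge3$ and $n\ge2$, Theorem~\ref{thm:cost} shows that $\gamma_n(\cS)<1$ requires $\cost(\cS)$ to be at least of order $t^2n^2$, whereas Theorem~\ref{thm:upper} gives exact sets of cost $O(t^2n^4\log(tn))$. Third, when $\cS\ne\cS^*$, our lower bounds concern a single step only. Could such a set terminate finitely on all reflector instances with substantially fewer than $\Nref(n,t)$ words?

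\end{document}
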